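# Horizon or Squared Concentrability: Lower Bounds for Offline Preference-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels offline preference-based reinforcement learning (PbRL) needs when the reward is spread over a long episode. The guarantee for APPO (Kang and Oh, 2025) requires order $C^2H/\epsilon^2$ labels, where $C$ is the trajectory concentrability and $H$ is the horizon. We show that the horizon and one factor of $C$ can be removed together: the minimax label complexity is $\tilde\Theta(C\epsilon^{-2}\min\{H,\epsilon^{-2}\})$. We then prove that two broad families of learners cannot reach this rate. Methods built on the maximum likelihood reward, including APPO with any penalty, need $C\epsilon^{-2}\min\{H,C\epsilon^{-2}\}$ labels times the log-size of the reward class. This bound is unconditional and tight up to constants. Under the planted clique hypothesis, every polynomial-time learner faces the same barrier up to an arbitrarily small loss in the exponent, even when it knows the dynamics and the reference policy. A convex variant of APPO matches this barrier at long horizons.

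## 1 Introduction

In offline PbRL, an agent learns a policy from recorded trajectories and comparisons between them. Comparisons require human effort, so the number of labels is usually the main cost.

Kang and Oh (2025) proposed Adversarial Preference-based Policy Optimization (APPO). It fits one reward function per step from a class $\mathcal R$ by maximum likelihood estimation (MLE), and then enforces conservatism using unlabeled trajectories. For returns in $[0,1]$, their label bound is $O(C^2H\epsilon^{-2}\log|\mathcal R|)$. Comparing APPO with confidence-set methods, they suggest that computational efficiency is paid for with additional unlabeled data.

We ask how far this label bound can be improved when each step contributes a reward of at most $1/H$. The answer involves two rates:

$$
M_{\rm stat}=\frac{C}{\epsilon^2}\min\Big\{H,\frac1{\epsilon^2}\Big\},\qquad
M_{\rm mle}=\frac{C}{\epsilon^2}\min\Big\{H,\frac C{\epsilon^2}\Big\}.
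$$

They differ by a factor of $C$ once $H\ge C/\epsilon^2$. We prove the following.

- **The statistical limit is $M_{\rm stat}$**, up to logarithms (Theorems 4.1 and 4.2).
- **The limit of likelihood-based conservatism is $M_{\rm mle}\log|\mathcal R|$**, up to constants (Theorems 4.1 and 4.3). With fewer labels, the exact MLE can be nearly independent of the true reward.
- **Polynomial-time learners cannot improve on $M_{\rm mle}$ by a polynomial factor**, assuming planted clique is hard (Theorem 4.4). For $H\ge C/\epsilon^2$, a convex variant of APPO attains this rate. In that regime efficiency costs a factor of $C$ in labels, and unlabeled data cannot reduce the cost.

### 1.1 Related Work

**Provable Offline PbRL.** The confidence-set method FREEHAND (Zhan et al., 2024) already achieves $O(CH\epsilon^{-2}\log|\mathcal R|)$ labels, so that branch of our upper bounds is known. Jia et al. (2025) and Ren and Xie (2026) work under the weaker state-action concentrability and obtain bounds polynomial in $H$. Ren and Xie show that such dependence is then necessary for outcome labels. The lower bounds in this literature apply to all learners alike. We know of none that separates likelihood-based or efficient learners from unrestricted ones in the exponent of $C$.

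**Regression under Covariate Shift.** Ma et al. (2023) show that constrained least squares can depend suboptimally on a density ratio. In their kernel setting, ridge regression repairs this efficiently. Amortila et al. (2024) show that least squares amplifies misspecification, propose disagreement-based regression as a remedy, and ask about its computational cost. Our statistical upper bound combines their estimator with Maurey's sparsification (Pisier, 1981). Our lower bounds hold without misspecification.

**Average-case Hardness.** Berthet and Rigollet (2013) based sample lower bounds for sparse PCA on planted clique. We borrow Gaussianization (Ma and Wu, 2015), cloning and random rotations (Brennan et al., 2018), structured rotations (Brennan and Bresler, 2020), and the use of a planted coordinate as a regression response (Bresler et al., 2018). The new step superposes a random and a structured rotation, so that the response is exactly linear in the features while its signal sits on rare actions. The closest known gaps concern prediction. Buhai et al. (2024) obtain a quadratic gap in sparsity from negative-spike PCA. Diakonikolas et al. (2023) obtain one in accuracy for noisy halfspaces, against statistical query algorithms.

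## 2 Preliminaries

**Markov Decision Processes.** An episodic MDP has a finite action set $\mathcal A$, a horizon $H$, an initial distribution, transitions $P^\star_h$ and rewards $r^\star_h$. Write $r(\tau)=\sum_h r_h(s_h,a_h)$, and let $d^\pi$ be the law of a trajectory under $\pi$. For any function $g$ of trajectories, let $V^\pi_g=\mathbb E_{\tau\sim\pi}[g(\tau)]$. The action-value function is $Q^\pi_{h,r}$.

**Offline Preference-based Reinforcement Learning.** The dataset $\mathcal D_{\rm pref}$ has $M$ labeled pairs, and the independent dataset $\mathcal D_{\rm traj}$ has $N$ unlabeled pairs. All trajectories are drawn independently from a reference policy $\mu$. With $\Delta g=g(\tau^1)-g(\tau^0)$, labels satisfy

$$\mathbb P(y=1\mid\tau^0,\tau^1)=\sigma(\Delta r^\star),\qquad \sigma(t)=1/(1+e^{-t}).$$

A learner *succeeds* on an instance if it returns an $\epsilon$-optimal policy with probability at least $2/3$.

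**General Function Approximation.** The learner receives $C$, $\epsilon$, and finite lists $\mathcal R,\mathcal P,\mathcal F$ of rewards, transitions and value functions. The MLE minimizes

$$\hat{\mathcal L}(r)=\mathbb E_{\mathcal D_{\rm pref}}\big[\log(1+e^{\Delta r})-y\,\Delta r\big]$$

over $\mathcal R^H$, with ties broken uniformly at random.

A learner is *polynomial-time* if its running time, and the time to compute its output's action probabilities, are polynomial in $H,C,1/\epsilon,|\mathcal A|$ and the list sizes. Evaluating a listed function or sampling a listed transition has unit cost.

**Additional Notations.** We write $x_+=\max\{x,0\}$ and $f\circ\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The letter $c$ denotes a sufficiently large absolute constant that may change between lines. Tildes hide logarithmic factors, including logarithms of the list sizes.

## 3 Algorithm

This section gives the algorithms that our lower bounds match.

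### 3.1 Adversarial Optimization with an Insensitive Loss

We add a tolerance to APPO's trajectory-pair $\ell_1$ loss, as in support vector regression (Vapnik, 1995):

$$\mathcal E_\alpha(g;\hat r)=\mathbb E_{\tau^0,\tau^1\sim\mu}\big[(|\Delta g-\Delta\hat r|-\alpha)_+\big].$$

Errors smaller than $\alpha$ are then not multiplied by $C$ in the change of measure. We keep the reparameterization of Kang and Oh. With $f_{H+1}=0$, the reward induced by $f$ and the current policy $\pi^t$ is

$$r^t_{P,f}(\tau)=\sum_{h=1}^H\big[f_h-P_h(f_{h+1}\circ\pi^t_{h+1})\big](s_h,a_h).$$

**Algorithm 1 (APPO with an insensitive loss).** The inputs are $\hat r$, $\alpha$ and $T$.

1. Split $\mathcal D_{\rm traj}$ into batches $\mathcal D_0,\dots,\mathcal D_T$ of $N_0$ pairs. Fit each $\hat P_h\in\mathcal P$ by maximum likelihood on $\mathcal D_0$. Let $\pi^1$ be uniform.
2. For $t=1,\dots,T$, choose $f^t\in\mathrm{conv}(\mathcal F)^H$ to minimize
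$$\mathbb E_{\mathcal D_t}\Big[\sum_h\big(f_h\circ\pi^t_h(s^0_h)-f_h(s^0_h,a^0_h)\big)+C\big(|\Delta r^t_{\hat P,f}-\Delta\hat r|-\alpha\big)_+\Big],$$
and set $\pi^{t+1}_h(a|s)\propto\pi^t_h(a|s)\exp\big(\sqrt{8\log|\mathcal A|/T}\,f^t_h(s,a)\big)$.
3. Return the uniform mixture of $\pi^1,\dots,\pi^T$.

### 3.2 Reward Estimation

We consider three choices of $\hat r$. The first is the MLE. The second is the *convex MLE*, which minimizes $\hat{\mathcal L}$ over $\mathrm{conv}(\mathcal R)^H$ to accuracy $\alpha^2/(6C)$.

The third is a *sparse tournament*. Put $\rho=\alpha/14$, $\zeta=\rho^2/(20C)$ and $K=\lceil\log(2/\zeta)/(2\rho^2)\rceil$. Let $\mathcal G$ consist of the functions

$$\tau\mapsto\frac HK\sum_{j=1}^K r_j(s_{h_j},a_{h_j}),\qquad r_j\in\mathcal R,\ h_j\in[H].$$

For $g,g'\in\mathcal G$, let $p_g=\sigma(\Delta g)$ and define

$$w_{g,g'}=(p_g-p_{g'})\mathbf 1\{|p_g-p_{g'}|\ge2\rho\},\qquad
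Z(g,g')=\mathbb E_{\mathcal D_{\rm pref}}\Big[w_{g,g'}\Big(\frac{p_g+p_{g'}}2-y\Big)\Big].$$

The tournament returns $\hat r\in\arg\min_g\max_{g'}Z(g,g')$.

**Remark on Computational Complexity.** The minimization in Step 2 is a linear program in the mixture weights, with expectations under $\hat P$ estimated by sampling. The convex MLE is a smooth convex program. Together they run in polynomial time. The tournament enumerates up to $(H|\mathcal R|)^K$ functions, which takes quasi-polynomial time for fixed $\epsilon$.

## 4 Theoretical Analysis

**Assumption 1 (Dense realizable rewards).** Every function in $\mathcal R$ takes values in $[0,1/H]$, and $r^\star\in\mathcal R^H$.

**Assumption 2 (Transition realizability).** Each $P^\star_h$ belongs to $\mathcal P$.

**Assumption 3 (Value function class).** Functions in $\mathcal F$ take values in $[0,1]$, and $Q^\pi_{h,r^\star}\in\mathrm{conv}(\mathcal F)$ for all $h$ and all Markov $\pi$.

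**Assumption 4 (Trajectory concentrability).** Some optimal Markov policy satisfies $d^{\pi^\star}\le C\,d^\mu$.

These follow Kang and Oh, with two changes. We bound each step's reward rather than only the return, and Assumption 3 is weaker than theirs. An *instance* is a problem that satisfies all four.

**Theorem 4.1 (Upper bounds).** *Let $\epsilon,\delta\in(0,1/2)$. Set $\alpha=\epsilon/6$, $T=\lceil H^2\alpha^{-2}\log|\mathcal A|\rceil$ and $N_0=\lceil cC^2H^2\alpha^{-2}\log(TH|\mathcal F||\mathcal P|/\delta)\rceil$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy in each of these cases:*

- *(a) $\hat r$ is the MLE and $M\ge cM_{\rm mle}\log(|\mathcal R|/\delta)$;*
- *(b) $\hat r$ is the convex MLE and $M\ge cC^2\epsilon^{-4}\log(|\mathcal R|/\delta)$;*
- *(c) $\hat r$ is the sparse tournament and $M\ge cC\epsilon^{-4}\log(C/\epsilon)\log(H|\mathcal R|/\delta)$.*

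The better of (a) and (c) uses $\tilde O(M_{\rm stat})$ labels. In all three lower bounds below, the learner may also know $\mu$, $P^\star$ and the initial distribution, so it can generate unlabeled data itself.

**Theorem 4.2 (All learners).** *For $C\ge2$, $H\ge1$ and $\epsilon\le1/32$, a learner that succeeds on every instance with $|\mathcal R|\le2H+1$ needs $M=\Omega(M_{\rm stat})$.*

**Theorem 4.3 (Likelihood-based learners).** *There is an absolute $c_0>0$ with the following property. Let $C\ge5$, $\epsilon\le c_0$ and $H\ge1$. Let $L\ge\log\log(100H)$ be an integer, and suppose $1\le M\le c_0LM_{\rm mle}$. Then there are two instances, differing only in $r^\star$ and with $\log|\mathcal R|=\Theta(L)$, for which the MLE $\hat r$ satisfies:*

- *(i) No learner that uses $\mathcal D_{\rm pref}$ only through $\hat r$ succeeds on both.*
- *(ii) On each, with probability at least $0.9$, every policy with $V^\pi_{\hat r}\ge V^\mu_{\hat r}$ is more than $\epsilon$-suboptimal.*

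The last result uses a standard hardness assumption.

**Planted clique hypothesis.** Fix $\delta>0$ and clique sizes $k(m)\le m^{1/2-\delta}$. Consider $G(m,1/2)$, with and without a clique planted on $k(m)$ uniformly random vertices. For every randomized polynomial-time test, the difference between its two acceptance probabilities tends to zero.

**Theorem 4.4 (Polynomial-time learners).** *Assume the planted clique hypothesis. Fix positive rationals $p_1,p_2,p_3,\gamma$, and let*

$$C=\lceil n^{p_1}\rceil,\qquad H=\lceil n^{p_2}\rceil,\qquad 1/\epsilon=\lceil n^{p_3}\rceil.$$

*No polynomial-time learner with $M\le n^{-\gamma}M_{\rm mle}$ succeeds on every such instance for all large $n$. This holds even with deterministic transitions, and with state spaces, action sets and lists of size polynomial in $n$.*

**Discussion on Theorems 4.3 and 4.4.** Part (i) covers APPO with any loss, penalty weight, critic class or policy update. Part (ii) covers every solution of

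$$\max_\pi\min_{r\in\mathcal R^H}\{V^\pi_r-V^\mu_r+\mathrm{pen}(r)\},$$

where $\mathrm{pen}\in[0,\infty]$ is any data-dependent penalty that vanishes at $\hat r$. Indeed, $\mu$ attains the value zero, so a maximizer has $V^\pi_{\hat r}\ge V^\mu_{\hat r}$. This includes FREEHAND with any radius and likelihood penalties with any multiplier.

Taking $p_3$ small and $p_2$ large in Theorem 4.4 excludes every polynomial-time label bound of the form $\tilde O(C^{2-\gamma}\,\mathrm{poly}(1/\epsilon))$. The square in APPO's bound is therefore necessary for an efficient horizon-free learner, although Theorem 4.1(c) avoids it.

Theorem 4.1(b) matches Theorem 4.4 when $H\ge C/\epsilon^2$. For shorter horizons, we attain $M_{\rm mle}$ only with an MLE oracle, and the optimal polynomial-time rate remains open.

**Proof Sketch.** For Theorem 4.3, the true reward differs from a constant by order $\epsilon$ on a $1/C$ fraction of the data. Using it at one step improves the total log-likelihood by about $M\epsilon^2/(CH)$. We add decoy rewards that depend on irrelevant noise. The best decoy gains about $\min\{\sqrt{ML}/H,L\}$ by chance, so below the threshold the MLE selects a decoy at every step.

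For Theorem 4.4, the rows of an adjacency matrix become state-action pairs and its columns become reward functions. The true return averages the clique columns, and one further clique column supplies the labels. A Hadamard rotation tunes how rare and how valuable the good actions are. A random Gaussian factor makes the label column an exact noisy measurement of the return. A near-optimal policy then identifies a small vertex set containing a constant fraction of the clique.

## A Detailed Proof of Theorem 4.1

Notation introduced in an appendix is local to it.

### A.1 Reward Estimation

**Lemma A.1.** *In each case of Theorem 4.1, $\mathcal E_\alpha(r^\star;\hat r)\le\alpha/C$ with probability at least $1-\delta/2$.*

*Proof.* We use $1/6\le\sigma'\le1/4$ on $[-1,1]$.

**Cases (a) and (b).** Since $(|x|-\alpha)_+\le x^2/(4\alpha)$, it suffices to show

$$\mathbb E(\Delta\hat r-\Delta r^\star)^2\le4\alpha^2/C.\tag{1}$$

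The population excess logistic loss of $r$ is at least $\mathbb E(\Delta r-\Delta r^\star)^2/12$. Both estimators lie in $\mathrm{conv}(\mathcal R)^H$ and satisfy $\hat{\mathcal L}(\hat r)\le\hat{\mathcal L}(r^\star)+\alpha^2/(6C)$. Lemma E.1 with $B=1/H$ therefore bounds the left side of (1) by

$$2\alpha^2/C+c\sqrt{\log(|\mathcal R|/\delta)/M}.$$

This proves (b), and also (a) when $H\ge C/\epsilon^2$. For smaller $H$, Lemma E.2 gives (1).

**Case (c).** Draw $h_1,\dots,h_K$ independently and uniformly, and take $r_j=r^\star_{h_j}$. For each $\tau$, Hoeffding's inequality shows that the resulting function differs from $r^\star(\tau)$ by more than $\rho$ with probability at most $\zeta$. Hence some $g^\star\in\mathcal G$ has $\mathbb P_\mu(|g^\star-r^\star|>\rho)\le\zeta$. Outside a set of pairs of probability at most $2\zeta$,

$$|\Delta g^\star-\Delta r^\star|\le2\rho,\qquad |p_{g^\star}-\sigma(\Delta r^\star)|\le\rho/2.$$

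Write $w=w_{g,g^\star}$ and $W_g=\mathbb Ew^2$. Since $|w|\le w^2/(2\rho)$,

$$\mathbb EZ(g,g^\star)=\tfrac12W_g+\mathbb E\big[w(p_{g^\star}-\sigma(\Delta r^\star))\big]\ge\tfrac14W_g-2\zeta.$$

The summands of $Z(g,g^\star)$ are bounded by one and have second moment at most $W_g$. Let $\iota=\log(2|\mathcal G|/\delta)$ and $\xi=2\zeta+6\iota/M$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,

$$Z(g,g^\star)\ge W_g/8-\xi\qquad\text{for all }g\in\mathcal G.$$

Antisymmetry of $Z$ gives $\max_gZ(g^\star,g)\le\xi$. Thus $Z(\hat r,g^\star)\le\xi$, and $W_{\hat r}\le16\xi$. Finally, $|\Delta\hat r-\Delta g^\star|\le12\rho+6|w_{\hat r,g^\star}|$, so

$$\mathcal E_{14\rho}(r^\star;\hat r)\le\frac{3W_{\hat r}}\rho+4\zeta\le\frac{100\zeta}\rho+\frac{288\iota}{M\rho}\le\frac{14\rho}C$$

when $M\ge32C\iota/\rho^2$. The stated sample size ensures this because $\log|\mathcal G|\le K\log(H|\mathcal R|)$. ∎

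### A.2 Optimization Error and Policy Update

Condition on the event of Lemma A.1, and write $J_g(\pi)=V^\pi_g-V^\mu_g$. For $r=r^t_{P^\star,f}$ and any policy $\pi$, telescoping gives

$$V^\pi_r-V^{\pi^t}_r=\sum_h\mathbb E_\pi\big[f_h(s_h,a_h)-f_h\circ\pi^t_h(s_h)\big].\tag{2}$$

The population version of Step 2, with the true transitions, is therefore

$$\mathcal L^t(f)=J_r(\pi^t)+C\,\mathcal E_\alpha(r;\hat r),\qquad r=r^t_{P^\star,f}.$$

The batch $\mathcal D_t$ is independent of $(\pi^t,\hat P,\hat r)$. Apply Lemma E.1 to each of the two terms in Step 2. Replacing $\hat P$ by $P^\star$ changes the population objective by at most $2C\sum_h\mathbb E_\mu\|\hat P_h-P^\star_h\|_1$, which Lemma E.2 controls. Up to a term independent of $f$, the objective in Step 2 is thus uniformly within

$$cCH\sqrt{\log(TH|\mathcal F||\mathcal P|/\delta)/N_0}\le\alpha/4$$

of $\mathcal L^t$, for all $t$, with probability at least $1-\delta/4$.

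The linear programs involve polynomially many numbers $\hat P_h(f\circ\pi^t_{h+1})(s,a)$ with $f\in\mathcal F$. Polynomially many samples estimate all of them within $\alpha/(8CH)$, with probability at least $1-\delta/4$. This changes each objective by at most $\alpha/4$. Hence $f^t$ minimizes $\mathcal L^t$ within $\alpha$. The feasible choice $Q^{\pi^t}_{r^\star}$ induces $r^\star$, so

$$\mathcal L^t(f^t)\le J_{r^\star}(\pi^t)+2\alpha.\tag{3}$$

For every $g$, Assumption 4 gives

$$|J_g(\pi^\star)-J_{\hat r}(\pi^\star)|\le\mathbb E_{\tau^0\sim\mu,\tau^1\sim\pi^\star}|\Delta g-\Delta\hat r|\le\alpha+C\,\mathcal E_\alpha(g;\hat r).$$

Apply this to $r^\star$ and to $r^t=r^t_{P^\star,f^t}$, and then use (3):

$$J_{r^\star}(\pi^\star)\le V^{\pi^\star}_{r^t}-V^{\pi^t}_{r^t}+\mathcal L^t(f^t)+3\alpha
\le V^{\pi^\star}_{r^t}-V^{\pi^t}_{r^t}+J_{r^\star}(\pi^t)+5\alpha.$$

At each $(h,s)$, exponential weights with gains in $[0,1]$ has regret at most $\sqrt{T\log|\mathcal A|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (2), the average of $V^{\pi^\star}_{r^t}-V^{\pi^t}_{r^t}$ over $t$ is at most $\alpha$. The mixture is therefore $6\alpha$-optimal. ∎

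## B Detailed Proof of Theorem 4.2

**Conventions for all lower bounds.** The state records the first action, and later actions have no effect. After the first step, $\mu$ and $\pi^\star$ play the same fixed action. Every first action has $\mu$-probability at least $1/C$, except possibly a null action that $\pi^\star$ avoids. Thus Assumption 4 holds. Assumptions 2 and 3 hold with $\mathcal P=\{P^\star\}$ and $\mathcal F=\{0\}\cup\{Hr:r\in\mathcal R\}$, because in each construction $Q^\pi_{h,r^\star}=\sum_{h'\ge h}r^\star_{h'}$.

Let $k=\min\{H,\lfloor(32\epsilon)^{-2}\rfloor\}$ and $D=8\epsilon/\sqrt k$. The state retains a uniform context $x\in\{\pm1\}^k$. The first action is $a\in\{-1,0,1\}$, with $\mu(\pm1)=1/C$. The list $\mathcal R$ contains the constant $1/(2H)$ and the functions

$$\frac1{2H}\pm\frac{D\,a\,x_i}{\lfloor H/k\rfloor},\qquad i\in[k].$$

They lie in $[0,1/H]$ because $kD\le1/4$. Assign $\lfloor H/k\rfloor$ steps to each coordinate and use the constant elsewhere. This realizes the return $\frac12+Da\langle\vartheta,x\rangle$ for any $\vartheta\in\{\pm1\}^k$. Draw $\vartheta$ uniformly.

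Call $V^\pi_{r^\star}-\frac12$ the gain of $\pi$. By Hölder's inequality and the fourth moment of a sum of signs, the optimal gain is

$$G=D\,\mathbb E|\langle\vartheta,x\rangle|\ge D\sqrt{k/3}\ge4\epsilon.$$

Every gain lies in $[-G,G]$. A successful learner therefore has expected gain at least $\frac23\cdot\frac34G-\frac13G\ge2\epsilon/3$.

The gain equals $D\langle\vartheta,u\rangle$, where $u_i=\mathbb E_\pi[ax_i]$ and $\|u\|_2\le1$ by Bessel's inequality. Let $I$ be the mutual information between $\vartheta$ and the data. Pinsker's inequality and independence of the coordinates bound the expected gain by

$$D\Big(\sum_i\mathbb E\big[\mathbb E[\vartheta_i\mid\text{data}]^2\big]\Big)^{1/2}\le D\sqrt{2I}.$$

The trajectories are independent of $\vartheta$, and $\mathrm{KL}(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(1/2))\le t^2/8$. Hence $I\le M\,\mathbb E(\Delta r^\star)^2/8=32M\epsilon^2/C$. Comparing the two bounds gives $M\ge Ck/(96\epsilon)^2$. ∎

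## C Detailed Proof of Theorem 4.3

### C.1 Construction

Put $\chi=\epsilon^2/C$, $L'=\min\{L,M\}$ and $d=\lceil24^L\log(100H)\rceil$. Define

$$\omega=\tfrac1{12}\min\{1,H\sqrt{L'/M}\},\qquad G=\omega\sqrt{ML'}=\tfrac1{12}\min\{\sqrt{ML'},HL'\}.$$

These satisfy

$$G\ge1/12,\qquad\omega^2M/H\le G/12,\qquad M\chi\le12\sqrt{c_0}\,G.\tag{4}$$

To check the last inequality, suppose first that $M\ge L$. The hypothesis on $M$ gives $M\chi\le c_0HL$ and $M\chi\le\sqrt{c_0ML}$. If $M<L$, then $G=M/12$ and $\chi\le\sqrt{c_0}$.

The first action is $a\in\{-1,0,1\}$, with $\mu(\pm1)=1/C$. At every step, the state also contains a fresh uniform vector $x\in\{\pm1\}^d$. The list $\mathcal R$ has two *signals* and $d$ *decoys*:

$$r^\pm=\frac{\frac12-\epsilon|a|\pm3\epsilon a}H,\qquad r^j=\frac{\frac12-\epsilon|a|+\omega x_j}H\quad(j\in[d]).$$

They lie in $[0,1/H]$, and $\log|\mathcal R|=\Theta(L)$. One instance uses $r^+$ at every step and the other uses $r^-$. Both have optimal value $\frac12+2\epsilon$. The two values of any policy sum to at most one, so no policy is $\epsilon$-optimal for both.

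### C.2 Behavior of the MLE

**Lemma C.1.** *For sufficiently small $c_0$, with probability at least $0.9$, every minimizer of $\hat{\mathcal L}$ over $\mathcal R^H$ uses a decoy at every step.*

*Proof.* We view functions of a labeled pair as vectors in $\mathbb R^M$. Let $\phi=3\epsilon\,\Delta a$. Every $r\in\mathcal R^H$ has the form

$$\Delta r=\Delta r^\star+t\phi+D^r,\qquad|t|\le2,$$

where $D^r$ collects the terms involving the random signs.

**Step 1.** With probability at least $0.95$,

$$\|\phi\|^2\le cM\chi,\qquad|\langle y-\sigma(\Delta r^\star),\phi\rangle|\le c\sqrt{M\chi},\qquad\max_r\|D^r\|^2\le c\,\omega^2(M/H+L').\tag{5}$$

The first two bounds follow from Markov's and Chebyshev's inequalities, since $\mathbb E\phi_m^2=36\chi$.

For the third, fix $r$. The coordinates of $D^r$ are independent and sub-Gaussian with variance proxy $s^2=2\omega^2/H$. Thus $\mathbb E\exp((D^r_m)^2/(4s^2))\le\sqrt2$, which gives $\mathbb P(\|D^r\|^2\ge4s^2(M+z))\le e^{-z}$. A union bound over the $|\mathcal R|^H$ models proves the claim when $L'=L$. When $L'=M$, use $\|D^r\|^2\le4\omega^2M$.

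**Step 2.** Fix $h$. Among models with a signal at step $h$, let $r$ minimize $\hat{\mathcal L}$, with ties broken in a fixed order. Its residual $e=y-\sigma(\Delta r)$ is independent of the signs at step $h$. Moreover, $|e_m|\ge\sigma(-1)>1/4$.

Let $\xi^j$ be the vector of pair differences of the $j$-th sign at step $h$. Partition the pairs into $L'$ blocks, each of size at least $M/(2L')$. Given $e$, a block contributes to $\langle e,\xi^j\rangle$ a weighted sum of independent signs with variance at least $M/(16L')$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{M/(32L')}$ with probability at least $1/24$.

The blocks are independent, so

$$\mathbb P\big(\omega\langle e,\xi^j\rangle\ge G/6\ \big|\ e\big)\ge24^{-L}.$$

These events are conditionally independent over $j$. Some $j$ therefore has this property except with probability $1/(100H)$. Take a union bound over $h$.

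**Step 3.** Replace the signal at step $h$ of $r$ by this decoy, and call the result $r'$. Then $\Delta r'-\Delta r=(\omega\xi^j\mp\phi)/H$. The logistic loss has second derivative at most $1/4$, and $\|\xi^j\|^2\le4M$. Hence

$$MH\big(\hat{\mathcal L}(r')-\hat{\mathcal L}(r)\big)\le-\frac G6+\frac{\omega^2M}H+|\langle e,\phi\rangle|+\frac{\|\phi\|^2}4.$$

We also have

$$|\langle e,\phi\rangle|\le|\langle y-\sigma(\Delta r^\star),\phi\rangle|+\tfrac14\|\phi\|\big(2\|\phi\|+\|D^r\|\big).$$

Using (4) and (5),

$$MH\big(\hat{\mathcal L}(r')-\hat{\mathcal L}(r)\big)\le-\frac G{12}+c\Big(M\chi+\sqrt{M\chi}\,(1+\sqrt G)+G\sqrt\chi\Big)\le-\frac G{12}+c\,c_0^{1/4}G<0.$$

Thus, for every $h$, the best model with a signal at step $h$ is not a global minimizer. ∎

### C.3 Bounding Sub-optimality

Permuting the $d$ coordinates at one step, in all trajectories at once, preserves the law of the data. All $d^H$ models consisting of decoys therefore have the same probability of being the MLE. By Lemma C.1, this probability is at least $0.9\,d^{-H}$ in both instances.

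The two laws of $\hat r$ are consequently within $0.1$ in total variation. No policy is good for both instances, so the two success probabilities in (i) sum to at most $1.1<4/3$. This proves (i).

If $\hat r$ consists of decoys, then $V^\pi_{\hat r}=\frac12-\epsilon\,\mathbb P_\pi(a\ne0)$. The condition $V^\pi_{\hat r}\ge V^\mu_{\hat r}$ forces $\mathbb P_\pi(a\ne0)\le2/C\le2/5$. The true value is then at most $\frac12+\frac45\epsilon$, which proves (ii). ∎

## D Detailed Proof of Theorem 4.4

Suppose that such a learner exists. We use it to build a test for planted clique.

### D.1 Parameters

Let $B=\min\{H,C/\epsilon^2\}$ and $\nu=\min\{1,p_2/(p_1+2p_3)\}$, so that $B\asymp(C/\epsilon^2)^\nu$. Fix a positive rational $\eta<\min\{\gamma/9,\nu p_1,\nu p_3/2\}$. Let $\ell$ be the largest power of two not exceeding $\epsilon^{-2\nu}n^{-4\eta}$, and set

$$A=\lfloor C^\nu/4\rfloor,\quad k=\lfloor Bn^{-5\eta}\rfloor,\quad m=kA\ell,\quad J=\lceil\epsilon^{-2(1-\nu)}n^\eta\rceil,\quad\theta=1/\log n.$$

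Each of $\ell,A,k,m,J$ grows as a positive power of $n$. Substitution gives

$$\frac{k^2}m\asymp n^{-\eta},\qquad\frac\ell k\asymp n^{\eta-\nu p_1},\qquad\frac M{Ck\ell}=O(n^{-\eta}J),\qquad k=o(H).\tag{6}$$

The input graph has $2m$ vertices and possibly a planted clique of size $4k$. By (6), the hypothesis applies to these sizes.

Call the first $m$ vertices *rows* and the others *columns*. Index the rows by $(q,a,j)\in[k]\times[A]\times[\ell]$. A *group* fixes $q$, and a *block* fixes $(q,a)$. Let $Q$ be the orthogonal matrix that acts on each block as $\mathsf H/\sqrt\ell$, where $\mathsf H$ is an $\ell\times\ell$ Hadamard matrix.

In the planted case, let $T$ be the set of clique rows. For large $n$, with probability at least $0.72$:

1. $1.5k\le|T|\le2.5k$;
2. $T$ meets at least $k/2$ groups;
3. every block contains at most $\log n$ elements of $T$.

The first property fails with probability $o(1)$ by hypergeometric concentration. A group is missed with probability at most $(1-1/(2k))^{4k}\le e^{-2}$, so the second fails with probability at most $2e^{-2}<0.271$ by Markov's inequality. A block contains $t$ or more clique vertices with probability at most $(2/A)^t$, so the third fails with probability $o(1)$.

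The test tries every column $i_0$ and every value of $|T|$ in $[1.5k,2.5k]$. In Sections D.2 and D.3, we fix a clique with the three properties and analyze a trial in which $i_0$ is a clique column and $|T|$ is correct. Let $S$ be the set of other clique columns. The test knows $|S|=4k-|T|-1$, but it does not know $S$ or $T$. It computes

$$s^2=\frac{\theta^2|T|}{36m},\qquad\beta=\frac{|S|s^2}{1+|S|s^2},\qquad\lambda=\frac{20\epsilon\sqrt\ell}{\beta\theta}.$$

By (6),

$$\beta=n^{-\eta+o(1)},\qquad\lambda=\epsilon^{1-\nu}n^{-\eta+o(1)},\qquad\lambda^2J=n^{-\eta+o(1)}.\tag{7}$$

### D.2 Simulating an Instance

**Step 1: Gaussianization.** Let $\varphi_t$ be the density of $\mathcal N(t,1)$. For each row–column pair, sample independently from $\varphi_\theta$ if the edge is present. Otherwise sample from the density proportional to $(2\varphi_0-\varphi_\theta)_+$.

Put $\delta_0=\int(\varphi_\theta-2\varphi_0)_+$. The normalizing constant is $1+\delta_0$, so a fair edge produces a density that is at least $\varphi_0/(1+\delta_0)$. Its total variation distance from $\varphi_0$ is at most

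$$\delta_0\le\mathbb P\big(\mathcal N(0,1)>\theta^{-1}\log2-\theta/2\big)=e^{-\Omega(\log^2n)}.$$

Up to total variation $o(1)$, the resulting columns $Z_i\in\mathbb R^m$ are thus independent. They have law $\mathcal N(\theta\mathbf 1_T,I)$ for clique columns and $\mathcal N(0,I)$ for the others.

**Step 2: An exactly linear response.** Draw an $m\times m$ matrix $\Gamma$ with independent $\mathcal N(0,1/(9m))$ entries. We have $\|\Gamma\|\le1$ except with probability $e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13), and we abandon the trial otherwise.

For $t\in[0,1]$, the matrix $R_t=(tQ+\Gamma)/2$ is then a contraction. With fresh standard Gaussian vectors $\zeta_i$, set

$$X_i=R_1Z_i+(I-R_1R_1^\top)^{1/2}\zeta_i\quad(i\ne i_0),\qquad z=R_\beta Z_{i_0}+(I-R_\beta R_\beta^\top)^{1/2}\zeta_{i_0}.$$

Write $u=\frac\theta2Q\mathbf 1_T$ and $g=\frac\theta2\Gamma\mathbf 1_T\sim\mathcal N(0,s^2I)$. The matrix $\Gamma$ is not used again. Up to total variation $o(1)$, the joint law of the outputs is

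$$X_i=\mathbf 1\{i\in S\}(u+g)+W_i,\qquad z=\beta u+g+W_0,$$

where the $W$'s are independent standard Gaussian vectors, independent of $g$. We work under this law from now on.

Let $\bar X$ and $\bar W$ denote averages over $S$. Then

$$z-\beta\bar X=(1-\beta)g-\beta\bar W+W_0.$$

For $i\in S$, the covariance of this vector with $X_i$ is $\big((1-\beta)s^2-\beta/|S|\big)I=0$. It is also uncorrelated with the other columns. Joint Gaussianity gives

$$z\mid X\ \sim\ \mathcal N(\beta\bar X,v_0I),\qquad v_0=1+(1-\beta)s^2\le2.\tag{8}$$

**Step 3: The MDP.** The initial state is a uniform pair $(q,j)\in[k]\times[\ell]$. An action $(a,\varsigma)\in[A]\times\{\pm1\}$ selects the row $b=(q,a,j)$ and the sign $\varsigma$, and the state retains both. There is also a null action, with $\varsigma=0$. The policy $\mu$ gives probability $1/C$ to each signed action, and the remaining probability, at least $1/2$, to the null action.

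The list $\mathcal R$ contains the constant $1/(2H)$ and, for each column $i\ne i_0$, the function

$$r_i=\frac1{2H}+\frac{\lambda\beta\,\varsigma\,X_i(b)}{|S|\lfloor H/|S|\rfloor},$$

clipped to $[0,1/H]$. The test can construct all of this. Gaussian tail bounds, property 3 and (7) show that, with probability $1-o(1)$,

$$\lambda\beta\max_i\|X_i\|_\infty\le(10\epsilon+\lambda)\log n\le\tfrac14,\qquad\|\bar X-u\|_\infty\le\frac{\log n}{\sqrt k}.\tag{9}$$

Condition on an $X$ that satisfies (9). No clipping occurs, since $|S|\lfloor H/|S|\rfloor\ge H/2$. Let $r^\star$ use each $r_i$ with $i\in S$ at $\lfloor H/|S|\rfloor$ steps, and the constant at the remaining steps. This is a valid instance, with

$$r^\star(\tau)=\tfrac12+\lambda\beta\,\varsigma\,\bar X(b).$$

**Step 4: The labels.** For each row $b$, draw independent $\xi_1,\dots,\xi_J\sim\mathcal N(0,Jv_0)$, with average $\bar\xi$. Form the copies $z(b)+\xi_t-\bar\xi$ for $t\in[J]$. By (8), their covariance matrix given $X$ is $Jv_0I$. All copies, over all rows, are therefore independent, and those of row $b$ have law $\mathcal N(\beta\bar X(b),Jv_0)$.

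Sample $2M$ trajectories from $\mu$. The number that select a given row is binomial with mean $4M/(Ck\ell)=O(n^{-\eta}J)$. It exceeds $J$ with probability at most $2^{-J}$. Thus no row runs out of copies, except with probability $o(1)$, in which case we abandon the trial.

Give each signed trajectory a score equal to $\lambda\varsigma$ times an unused copy of its row. Give each null trajectory a fresh $\mathcal N(0,\lambda^2Jv_0)$ score. Given $X$ and the trajectories, the score differences of the $M$ pairs are independent with laws

$$\mathcal N(\Delta r^\star,v),\qquad v=2\lambda^2Jv_0=n^{-\eta+o(1)}.$$

For a score difference $t$, draw the label from $\mathrm{Ber}(\psi_v(t))$, with $\psi_v$ from Lemma E.3. Choose its fixed order $K$ so that $Mv^K=o(1)$. The simulated dataset is then within $o(1)$ in total variation of a genuine preference dataset for $r^\star$.

### D.3 Decoding the Policy

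Run the learner on this instance, generating any unlabeled data it requests. For a policy $\pi$, use its first-step probabilities to define

$$p(q,a,j)=\pi(a,+\mid q,j)-\pi(a,-\mid q,j),\qquad w=Q^\top p/\sqrt\ell.$$

We have $\|p\|_\infty\le1$ and $\|p\|_1\le k\ell$. Hence $\|w\|_\infty\le1$ and $\|w\|_2^2\le k$. Uniformly over policies,

$$V^\pi_{r^\star}=\frac12+\frac{\lambda\beta}{k\ell}\langle p,\bar X\rangle=\frac12+\frac{10\epsilon}k\sum_{b\in T}w(b)+o(\epsilon).\tag{10}$$

Indeed, by (6) and (9), replacing $\bar X$ by $u$ changes the value by at most $20\epsilon\sqrt{\ell/k}\log^2n=o(\epsilon)$.

Choose one clique row $(q,a_q,j_q)$ in each group that meets $T$. Consider the policy that plays $(a_q,\mathsf H_{j,j_q})$ at $(q,j)$, and the null action in all other groups. Its vector $w$ is the indicator of the chosen rows, so $\sum_{b\in T}w(b)\ge k/2$. By (10), every $\epsilon$-optimal policy has $\sum_{b\in T}w(b)\ge0.35k$ for large $n$.

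For the learner's output, let $U=\{b:w(b)\ge1/20\}$. Then $|U|\le400k$. If the output is $\epsilon$-optimal, then

$$|U\cap T|\ge0.35k-|T|/20\ge k/5.$$

### D.4 The Test

In each trial, stop the learner at its time bound and discard invalid outputs. Accept if, in some trial, the edges within $U$ outnumber the non-edges within $U$ by at least $k^2/100$.

The sets $U$ depend only on row–column edges and auxiliary randomness. Without a planted clique, each statistic is therefore a sum of at most $(400k)^2/2$ independent fair signs. Hoeffding's inequality and a union bound over the polynomially many trials give acceptance probability $o(1)$.

With a planted clique, the trial analyzed above has $|U\cap T|\ge k/5$ with probability at least $0.72\cdot\frac23-o(1)$. The pairs inside $U\cap T$ then contribute at least $k^2/60$. Given the clique and $U$, the remaining pairs are independent fair signs, and their sum is $o(k^2)$ in probability. The test accepts with probability at least $0.48-o(1)$.

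Finally, round the listed rewards to $n$ binary digits before calling the learner. This changes values and label probabilities by $O(H2^{-n})$, which the error terms absorb. The learner's other inputs are discrete. Performing the sampling and matrix operations to polynomially many digits reproduces their joint law within $o(1)$. The test thus runs in randomized polynomial time, contradicting the hypothesis. ∎

## E Supporting Lemmas

**Lemma E.1 (Uniform convergence).** *Let $|\phi_{h,i}|\le B$ for $h\in[H]$ and $i\in[d]$. For probability vectors $w_1,\dots,w_H$, put $\phi_w=\sum_{h,i}w_{h,i}\phi_{h,i}$. Let $\Psi(t,x)$ be $1$-Lipschitz in $t$. For an i.i.d. sample $\mathcal D$ of size $n$, with probability at least $1-\delta$,*

$$\sup_w\big|(\mathbb E_{\mathcal D}-\mathbb E)[\Psi(\phi_w(x),x)-\Psi(0,x)]\big|\le cBH\sqrt{\log(2d/\delta)/n}.$$

*Proof.* Symmetrization and contraction bound the expected supremum by a constant times the Rademacher complexity of $\{\phi_w\}$. This is at most a sum of $H$ expected maxima over $d$ functions, each bounded by $B\sqrt{2\log(2d)/n}$. The bracketed functions are bounded by $BH$, so McDiarmid's inequality gives the claim. ∎

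**Lemma E.2 (Zhan et al., 2024, Lemmas 2 and 3, in the form used by Kang and Oh).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$ for the reward and transition MLEs:*

$$\mathbb E(\Delta\hat r-\Delta r^\star)^2\le\frac{cH\log(|\mathcal R|/\delta)}M,\qquad
\max_h\mathbb E_\mu\big\|(\hat P_h-P^\star_h)(\cdot\mid s_h,a_h)\big\|_1^2\le\frac{c\log(H|\mathcal P|/\delta)}{N_0}.$$

**Lemma E.3 (From Gaussian scores to preferences).** *Fix an integer $K\ge1$, and let $\psi_v$ be the function*

$$F_v=\sum_{j=0}^{K-1}\frac{(-v/2)^j}{j!}\,\sigma^{(2j)}$$

*clipped to $[0,1]$. For $\zeta\sim\mathcal N(0,1)$, as $v\to0$,*

$$\sup_{|t|\le1}\big|\mathbb E\,\psi_v(t+\sqrt v\,\zeta)-\sigma(t)\big|=O_K(v^K).$$

*Proof.* Every derivative of $\sigma$ is bounded. For any such derivative $f$, the heat equation gives $\frac d{dv}\mathbb Ef(t+\sqrt v\zeta)=\frac12\mathbb Ef''(t+\sqrt v\zeta)$. The derivative of the sum therefore telescopes:

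$$\frac d{dv}\,\mathbb EF_v(t+\sqrt v\zeta)=\frac{(-v/2)^{K-1}}{2(K-1)!}\,\mathbb E\,\sigma^{(2K)}(t+\sqrt v\zeta).$$

Integrating from zero gives $\mathbb EF_v(t+\sqrt v\zeta)=\sigma(t)+O_K(v^K)$. For small $v$, the function $F_v$ is uniformly bounded and maps $[-2,2]$ into $[0,1]$. Clipping thus changes the expectation by $O_K(e^{-1/(2v)})$. ∎
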